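# Maximal smoothing with unconstrained bandwidth matrices for kernel density derivative estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which unconstrained bandwidth matrices can be optimal for estimating the $r$th derivative of a $d$-variate density when only the scale of the density is known. The kernel is normal and the error is the exact mean integrated squared error. The scale is either the covariance matrix or an ellipsoid containing the support. For large samples and small bandwidth matrices we find the set of optimal matrices, apart from an arbitrarily thin boundary layer. A matrix outside the set is beaten by one other matrix at all densities of that scale. A matrix inside it is the unique optimum for some such density. For a given covariance, a version of the first statement holds for all sample sizes and all matrices. The set has a closed form for every $r$ when the support is given, and for $r=0$ when the covariance is given. In the remaining cases we give a variational formula and explicit bounds. It follows that, for $d\ge2$, no multiple of the normal scale matrix bounds the optimal matrices. The determinants of small optimal matrices are bounded by a multiple of the normal scale determinant if and only if $r(d-1)\le 2$.

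*Keywords:* admissibility, exact mean integrated squared error, normal scale rule, oversmoothing, unconstrained bandwidth matrices.

## 1 Introduction

The best bandwidth for a kernel estimator depends on the unknown density, but the scale of the data limits how large it can be. This observation is known as the maximal smoothing principle. It supplies search ranges for bandwidth selectors and conservative bandwidths for bump hunting. Chacón, Duong and Wand (2009) developed the squared error theory of density derivative estimators with unconstrained bandwidth matrices, and obtained a normal scale matrix for each derivative order. In their flow cytometry analysis they treat this matrix as roughly the largest one worth using for curvature estimation, and their software takes it as the upper end of the default range. They support this by analogy with density estimation. Which matrices a given scale really excludes was left open.

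The principle is due to Terrell and Scott (1985), who fixed the range, and to Terrell (1990), who fixed the variance. Both minimize a roughness functional over a class of densities, and find beta densities as the solutions. Terrell also treats multivariate density estimation with a bandwidth proportional to the covariance matrix. These results concern the asymptotic mean integrated squared error (AMISE) and a single smoothing parameter. The minimizer of the exact mean integrated squared error (MISE) can be far from its asymptotic counterpart (Marron and Wand, 1992). Its existence and limit behaviour in one dimension are studied by Chacón, Montanero, Nogales and Pérez (2007), while Hjort and Ushakov (2026) bound the error itself in finite samples.

For matrices, Wand and Jones (1993) show that the covariance can be a poor guide to the optimal shape. It is also implicit in anisotropic theory (Goldenshluger and Lepski, 2011) that roughness in one direction enlarges the best bandwidth in the others. The selectors of Chacón and Duong (2013) therefore search over all positive definite matrices. We know of no earlier description of the matrices that can be optimal, and of no finite sample version of Terrell's bound even for $d=1$.

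We give such a description for the normal kernel. To fix ideas, take $r=0$ and identity covariance, and let $\lambda_1$ be the largest eigenvalue of $\mathbf H$. For large $n$ and small $\mathbf H$, and apart from a thin boundary layer, $\mathbf H$ minimizes the exact MISE of some density if and only if
$$n|\mathbf H|^{1/2}\lambda_1(\operatorname{tr}\mathbf H+2\lambda_1)\le \frac{(d+8)^{(d+6)/2}}{2^{d+4}\,\Gamma(d/2+4)}.$$
Terrell's bandwidth is the point where the boundary of this region meets the multiples of the identity. For $d\geq 2$ the region extends far beyond it.

Section 2 characterizes the optimal matrices through a single index, for all $d$ and $r$. Section 3 evaluates the index. Section 4 determines in which senses the normal scale matrix is maximal, and Section 5 considers bivariate curvature estimation. Section 6 is a discussion. All proofs are in the Appendix.

## 2 The set of optimal bandwidth matrices

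We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the determinant and $\preceq$ for the positive semidefinite order. The eigenvalues of $\mathbf H$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\phi_{\mathbf S}$ is the $N(\mathbf 0,\mathbf S)$ density. Throughout,
$$m=d+2r.$$
From a sample $\mathbf X_1,\dots,\mathbf X_n$ with density $f$, the vector $\mathsf D^{\otimes r}f$ of all $r$th order partial derivatives is estimated by $n^{-1}\sum_i\mathsf D^{\otimes r}K_{\mathbf H}(\boldsymbol x-\mathbf X_i)$. We make the following assumptions.

(A1) $\mathbf H$ is symmetric and positive definite, and $K_{\mathbf H}=\phi_{\mathbf H}$.

(A2) $f$ is a density whose weak partial derivatives of order $r$ are square integrable.

(A3) $f$ belongs to a class $\mathcal C$, which is one of the following, for a positive definite $\boldsymbol\Sigma$. The class $\mathcal V(\boldsymbol\Sigma)$ consists of the densities satisfying (A2) with mean zero and covariance $\boldsymbol\Sigma$. The class $\mathcal E(\boldsymbol\Sigma)$ consists of those vanishing outside $E=\{\boldsymbol x:\boldsymbol x^T\boldsymbol\Sigma^{-1}\boldsymbol x\le1\}$.

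Centring costs nothing, since the MISE is translation invariant. Let $\tilde f$ be the characteristic function of $f$, and put
$$\chi_f=|\tilde f|^2,\qquad q=\boldsymbol\omega^T\mathbf H\boldsymbol\omega,\qquad d\nu=(2\pi)^{-d}\|\boldsymbol\omega\|^{2r}d\boldsymbol\omega .$$
By Parseval's identity, the exact MISE in Theorem 1 of Chacón, Duong and Wand (2009) is
$$\mathrm{MISE}_f(\mathbf H)=\int\big\{(1-e^{-q/2})^2\chi_f+n^{-1}e^{-q}(1-\chi_f)\big\}\,d\nu. \tag{1}$$
We say that $\mathbf H'$ *dominates* $\mathbf H$ over $\mathcal C$ if $\mathrm{MISE}_f(\mathbf H')<\mathrm{MISE}_f(\mathbf H)$ for every $f\in\mathcal C$.

The gradient of the AMISE with respect to $\mathbf H$ is $\mathbf B_f(\mathbf H)-n^{-1}\mathbf V(\mathbf H)$, where
$$\mathbf B_f(\mathbf H)=\tfrac12\int\boldsymbol\omega\boldsymbol\omega^Tq\,\chi_f\,d\nu,\qquad \mathbf V(\mathbf H)=\int\boldsymbol\omega\boldsymbol\omega^Te^{-q}\,d\nu .$$
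Define the *oversmoothing index*
$$\Phi_{\mathcal C}(\mathbf H)=\inf_{f\in\mathcal C}\lambda_{\max}\{\mathbf V(\mathbf H)^{-1}\mathbf B_f(\mathbf H)\}, \tag{2}$$
where the infimum is over those $f$ for which $\mathbf B_f$ is finite. The index does not involve $n$, and $\Phi_{\mathcal C}(t\mathbf H)=t^{(m+4)/2}\Phi_{\mathcal C}(\mathbf H)$.

Our first result involves no asymptotics and no smoothness beyond (A2).

**Theorem 1.** *Assume (A1)–(A3) with $\mathcal C=\mathcal V(\boldsymbol\Sigma)$, and let $n\ge1$. If*
$$n\,\Phi_{\mathcal V(\boldsymbol\Sigma+3\mathbf H/4)}(\mathbf H)>1,$$
*then some positive definite $\mathbf H'\preceq\mathbf H$ dominates $\mathbf H$ over $\mathcal V(\boldsymbol\Sigma)$. In particular, $\mathbf H$ minimizes the MISE of no density with covariance $\boldsymbol\Sigma$.*

The next theorem is the main result. It shows that the index is the only obstruction to optimality.

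**Theorem 2.** *Assume (A1)–(A3) and let $0<\eta<1$. There exist $\delta>0$ and $n_0$, depending only on $d,r,\mathcal C$ and $\eta$, such that the following hold whenever $n\ge n_0$ and $\lambda_1\le\delta$.*

*(a) If $n\Phi_{\mathcal C}(\mathbf H)\ge1+\eta$, then some matrix dominates $\mathbf H$ over $\mathcal C$.*

*(b) If $n\Phi_{\mathcal C}(\mathbf H)\le1-\eta$, then there is an infinitely differentiable $f\in\mathcal C$ for which $\mathbf H$ is the unique minimizer of $\mathrm{MISE}_f$ over all positive definite matrices.*

There is no condition on the shape or orientation of $\mathbf H$, and no lower bound on its eigenvalues. The density in (b) depends on $n$ and $\mathbf H$.

The condition $\lambda_1\le\delta$ is eventually met by the optimal matrices of any fixed density. Indeed, the minimal MISE tends to zero, while the first term of (1) is bounded away from zero on $\lambda_1\ge\delta$.

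## 3 Evaluation of the index

The index can be expressed through its normal reference version
$$\Psi_{\boldsymbol\Sigma}(\mathbf H)=\lambda_{\max}\{\mathbf V(\mathbf H)^{-1}\mathbf B_{\phi_{\boldsymbol\Sigma}}(\mathbf H)\}.$$
The normal scale matrix of Chacón, Duong and Wand (2009) is
$$\mathbf H_{\rm NS}=h_{\rm NS}^2\boldsymbol\Sigma,\qquad h_{\rm NS}^{m+4}=\frac4{(m+2)n},$$
and it satisfies $n\Psi_{\boldsymbol\Sigma}(\mathbf H_{\rm NS})=1$. Define
$$\alpha_m=\frac{2^{m/2+3}}{\Gamma(m/2+5)},\qquad \beta_m=\frac{2^{m+6}\,\Gamma(m/2+4)}{(m+8)^{(m+6)/2}} .$$

**Theorem 3.** *For all positive definite $\boldsymbol\Sigma$ and $\mathbf H$ the following hold.*

*(a) For every $r$, $\Phi_{\mathcal E(\boldsymbol\Sigma)}(\mathbf H)=2^{m+4}\Gamma(m/2+3)\,\Psi_{\boldsymbol\Sigma}(\mathbf H)$.*

*(b) For $r=0$, $\Phi_{\mathcal V(\boldsymbol\Sigma)}(\mathbf H)=\beta_d\,\Psi_{\boldsymbol\Sigma}(\mathbf H)$.*

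*(c) For every $r$ there is $c_r>0$, depending only on $r$, such that*
$$\max(\alpha_m,\;c_rd^{-2r-8}\beta_m)\,\Psi_{\boldsymbol\Sigma}(\mathbf H)\le\Phi_{\mathcal V(\boldsymbol\Sigma)}(\mathbf H)\le\beta_m\Psi_{\boldsymbol\Sigma}(\mathbf H).$$

Closed forms exist in (a) and (b) because one beta density is extremal for all shapes of $\mathbf H$ at once. Bandwidths scale as the $(m+4)$th root of the index. So for fixed $r$, part (c) locates the boundary of the optimal set to within a factor $1+O(d^{-1}\log d)$ in bandwidth as $d\to\infty$.

The index $\Psi$ is a ratio of moments of quadratic forms in a standard normal vector $\boldsymbol z$. For identity covariance,
$$\Psi_{\mathbf I}(\mathbf H)=\frac{|\mathbf H|^{1/2}\lambda_1(\operatorname{tr}\mathbf H+2\lambda_1)\;\mathbb E\|\boldsymbol z\|^{2r+4}}{4d(d+2)\;\mathbb E\{z_1^2(\sum_jz_j^2/\lambda_j)^r\}} . \tag{3}$$
For general $\boldsymbol\Sigma$, with constants that depend only on $d$, $r$ and $\boldsymbol\Sigma$,
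$$\Phi_{\mathcal C}(\mathbf H)\asymp\Psi_{\boldsymbol\Sigma}(\mathbf H)\asymp|\mathbf H|^{1/2}\lambda_1^2\lambda_d^r . \tag{4}$$

For density estimation, Theorem 1 becomes fully explicit.

**Corollary 1.** *Let $r=0$ and $n\geq1$, and let $\mathbf H$ minimize the MISE of a square integrable density with covariance $\boldsymbol\Sigma$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $(\boldsymbol\Sigma+\frac34\mathbf H)^{-1}\mathbf H$. Then*
$$n(\gamma_1\cdots\gamma_d)^{1/2}\,\gamma_1\Big(2\gamma_1+\sum_j\gamma_j\Big)\le\frac4{\beta_d}.$$
*In particular, for $d=1$ and variance $\sigma^2$, every MISE-optimal bandwidth satisfies*
$$h^2\le\frac{1.309\,\sigma^2}{n^{2/5}-0.982}\qquad\text{for all }n\ge1 .$$

As $n\to\infty$ the last bound reduces to Terrell's $1.144\,\sigma n^{-1/5}$.

## 4 Comparison with the normal scale matrix

Take $\delta$ and $n_0$ from Theorem 2 with $\eta=1/2$. Let $\mathcal H_n$ be the set of matrices with $\lambda_1\le\delta$ that minimize the MISE of some $f\in\mathcal V(\boldsymbol\Sigma)$.

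**Corollary 2.** *As $n\to\infty$ the following hold.*

*(a) $\sup_{\mathcal H_n}\lambda_d\asymp n^{-2/(m+4)}$. For $d\ge2$ no other eigenvalue need be small: $\sup_{\mathcal H_n}\lambda_{d-1}=\delta$ for all $n\ge n_0$.*

*(b) $\sup_{\mathcal H_n}|\mathbf H|/|\mathbf H_{\rm NS}|$ stays bounded if and only if $r(d-1)\le2$.*

*(c) For $d\ge2$ and every fixed $c>0$,*
$$\sup_{f\in\mathcal V(\boldsymbol\Sigma)}\frac{\inf_{\mathbf H\preceq c\mathbf H_{\rm NS}}\mathrm{MISE}_f(\mathbf H)}{\inf_{\mathbf H}\mathrm{MISE}_f(\mathbf H)}\to\infty .$$

Thus the volume of the kernel is controlled for densities in any dimension, for gradients up to $d=3$ and for Hessians up to $d=2$. Beyond that it is not.

One measure of smoothing is controlled in every case, namely the integrated variance. Let $\boldsymbol\theta$ be uniform on the unit sphere, and define $h(\mathbf H)$ by
$$h(\mathbf H)^{-m}=\mathbb E(\boldsymbol\theta^T\mathbf H\boldsymbol\theta)^{-m/2}.$$
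Then $\mathbf H$ and $h(\mathbf H)^2\mathbf I$ have the same asymptotic integrated variance.

**Theorem 4.** *Let $\mathcal C=\mathcal V(\mathbf I)$, and define $h_{\rm MS}$ by $n\Phi_{\mathcal C}(h_{\rm MS}^2\mathbf I)=1$. Then*
$$\Phi_{\mathcal C}(\mathbf H)\ge\Phi_{\mathcal C}\{h(\mathbf H)^2\mathbf I\}\qquad\text{for every }\mathbf H.$$
*Hence $h_{\rm MS}^2\mathbf I$ has the least asymptotic integrated variance among all matrices with $n\Phi_{\mathcal C}(\mathbf H)\le1$. The ratio $h_{\rm MS}/h_{\rm NS}$ does not depend on $n$, and*
$$\frac{h_{\rm MS}}{h_{\rm NS}}\to\sqrt{e/2}\quad(d\to\infty,\ r\text{ fixed}),\qquad \frac{h_{\rm MS}}{h_{\rm NS}}\sim\frac{\sqrt{dr/e}}{2j_d}\quad(r\to\infty,\ d\text{ fixed}),$$
*where $j_d$ is the first positive zero of the Bessel function $J_{d/2-1}$.*

In this sense the normal scale rule stays close to maximal as the dimension grows, but not as the derivative order grows.

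## 5 Application: bivariate curvature estimation

The flow cytometry analysis of Chacón, Duong and Wand (2009) has $d=r=2$, which is the borderline case of Corollary 2(b). Take $\boldsymbol\Sigma=\mathbf I$ and put $t=\lambda_2/\lambda_1$. Then (3) gives
$$\Psi_{\mathbf I}(\mathbf H)=|\mathbf H|^{5/2}\,\frac{4(3+t)}{1+2t+5t^2}.$$
The last factor increases only from 2 to 12 as $t$ decreases from 1 to 0.

Since $\alpha_6=0.0127$ and $\beta_6=0.3917$, the ratio $h_{\rm MS}/h_{\rm NS}$ lies between $1.09$ and $1.55$. So the normal scale matrix is nearly maximal among circular kernels.

However, every matrix with $|\mathbf H|^{1/2}\le0.8\,|\mathbf H_{\rm NS}|^{1/2}$ has $n\Phi_{\mathcal V(\mathbf I)}(\mathbf H)<0.78$. By Theorem 2, for large $n$ each small matrix of this kind is optimal for some density with identity covariance, however elongated the matrix is. In this application the covariance limits the area of the kernel, but not the ratio of its length to the normal scale length.

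## 6 Discussion

For a scalar bandwidth, maximal smoothing gives an upper bound. For a matrix it gives a region, whose outside consists of dominated matrices and whose inside consists of optimal ones. This region, rather than $\{\mathbf H\preceq c\mathbf H_{\rm NS}\}$, is the appropriate search range for an unconstrained selector.

Some questions remain. We have not found a closed form for $\Phi_{\mathcal V(\boldsymbol\Sigma)}$ when $r\ge1$. Theorem 2(b) does not cover small samples or large matrices. The proofs use the normal kernel, and we have not studied the effect of replacing $\boldsymbol\Sigma$ by an estimate.

## A Appendix: Proofs

### A.1 Proof of the results in Section 2

These proofs use Theorem 3 and (4), which are established independently in Section A.2. We also use two elementary facts. Convolving $f$ with a probability law cannot increase $\chi_f$, and so cannot increase $\mathbf B_f$ in the order $\preceq$. Replacing $\mathbf X$ by $t\mathbf X$ multiplies $\mathbf B_f$ by $t^{-(m+4)}$.

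#### A.1.1 Proof of Theorem 1

Put
$$\mathbf G_f(\mathbf H)=\tfrac12\int\boldsymbol\omega\boldsymbol\omega^Tq\,e^{-3q/4}\chi_f\,d\nu .$$

**Lemma 1.** *Let $\mathbf A\succeq\mathbf 0$ satisfy $\inf_{f\in\mathcal C}\operatorname{tr}\{\mathbf A\mathbf G_f(\mathbf H)\}>n^{-1}\operatorname{tr}\{\mathbf A\mathbf V(\mathbf H)\}$. Then $\mathbf H-t\mathbf A$ dominates $\mathbf H$ over $\mathcal C$ for all small $t>0$.*

*Proof.* Let $\mathbf H_t=\mathbf H-t\mathbf A$ and $q_t=\boldsymbol\omega^T\mathbf H_t\boldsymbol\omega$. Differentiating (1) gives
$$-\frac d{dt}\mathrm{MISE}_f(\mathbf H_t)=\int\boldsymbol\omega^T\mathbf A\boldsymbol\omega\,\big\{e^{-q_t/2}(1-e^{-q_t/2})\chi_f-n^{-1}e^{-q_t}(1-\chi_f)\big\}d\nu .$$
Since $\sinh x\ge x$ for $x\geq0$, we have $e^{-q_t/2}(1-e^{-q_t/2})\ge\frac12q_te^{-3q_t/4}$. Given $\varepsilon>0$, for small $t$ we have $(1-\varepsilon)q\le q_t\le q$. The right side is then at least
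$$(1-\varepsilon)\operatorname{tr}\{\mathbf A\mathbf G_f(\mathbf H)\}-n^{-1}\operatorname{tr}\{\mathbf A\mathbf V(\mathbf H_t)\}.$$
For small $\varepsilon$ this is positive on an interval of $t$ that does not depend on $f$. □

*Proof of Theorem 1.* Write $\mathcal C'=\mathcal V(\boldsymbol\Sigma+\frac34\mathbf H)$. If $f\in\mathcal V(\boldsymbol\Sigma)$, then $\mathbf G_f(\mathbf H)=\mathbf B_g(\mathbf H)$ with $g=f*\phi_{3\mathbf H/4}\in\mathcal C'$. Also
$$\lambda_{\max}(\mathbf V^{-1}\mathbf B_g)=\max\{\operatorname{tr}(\mathbf A\mathbf B_g):\mathbf A\succeq\mathbf 0,\ \operatorname{tr}(\mathbf A\mathbf V)=1\}.$$
The function $\operatorname{tr}(\mathbf A\mathbf B_g)$ is linear in $\mathbf A$, which ranges over a compact convex set. It is convex in $g$, which ranges over a convex set. The minimax theorem of Fan (1953) therefore gives one $\mathbf A\succeq\mathbf 0$ with $\operatorname{tr}(\mathbf A\mathbf V)=1$ and
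$$\inf_{g\in\mathcal C'}\operatorname{tr}(\mathbf A\mathbf B_g)=\Phi_{\mathcal C'}(\mathbf H)>1/n.$$
Now apply Lemma 1. □

#### A.1.2 Proof of Theorem 2(a)

Let $\mathcal C=\mathcal V(\boldsymbol\Sigma)$. If $\frac34\mathbf H\preceq\varepsilon\boldsymbol\Sigma$, the two elementary facts give
$$\Phi_{\mathcal V(\boldsymbol\Sigma+3\mathbf H/4)}\ge\Phi_{\mathcal V((1+\varepsilon)\boldsymbol\Sigma)}=(1+\varepsilon)^{-(m+4)/2}\Phi_{\mathcal V(\boldsymbol\Sigma)} .$$
Theorem 1 then applies once $\varepsilon$ is small in terms of $\eta$.

Let $\mathcal C=\mathcal E(\boldsymbol\Sigma)$ and put $\mathbf B_*=2^{m+4}\Gamma(m/2+3)\mathbf B_{\phi_{\boldsymbol\Sigma}}(\mathbf H)$. Section A.2 shows that $\mathbf B_f\succeq\mathbf B_*\succeq c\lambda_1\mathbf I$ for all $f\in\mathcal C$. Fix a smooth density $\kappa$ supported in $\varepsilon E$. Then $f*\kappa$ is supported in $(1+\varepsilon)E$, and
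$$\chi_f\chi_\kappa\le\chi_fe^{-3q/4}+\tfrac34q\chi_\kappa .$$
Hence
$$(1+\varepsilon)^{-(m+4)}\mathbf B_*\preceq\mathbf B_{f*\kappa}\preceq\mathbf G_f+C_\varepsilon\lambda_1^2\mathbf I .$$
Choosing first $\varepsilon$ and then $\delta$ small, we get $\mathbf G_f\succeq(1+\eta/2)^{-1}\mathbf B_*$ for all $f\in\mathcal C$. Apply Lemma 1 with $\mathbf A=\boldsymbol v\boldsymbol v^T$, where $\boldsymbol v$ maximizes $\boldsymbol v^T\mathbf B_*\boldsymbol v/\boldsymbol v^T\mathbf V\boldsymbol v$. □

#### A.1.3 Proof of Theorem 2(b)

Consider any sequence of pairs $(n,\mathbf H)$ with $n\to\infty$, $\lambda_1\to0$ and $n\Phi_{\mathcal C}(\mathbf H)\le1-\eta$. It is enough to construct the required densities along a subsequence. We omit the sequence index.

The idea is to start from a density for which $\mathbf H$ undersmooths in every direction. We then add narrow components of negligible mass that supply exactly the missing bias.

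*Step 1: change of variables.* Put
$$\boldsymbol\xi=\mathbf H^{1/2}\boldsymbol\omega,\quad \mathbf W=\lambda_d\mathbf H^{-1},\quad w(\boldsymbol\xi)=(\boldsymbol\xi^T\mathbf W\boldsymbol\xi)^r,\quad Z=(2\pi)^d|\mathbf H|^{1/2}\lambda_d^r,$$
so that $Z\,d\nu=w\,d\boldsymbol\xi$. By (4),
$$nZ\lambda_1^2\le C. \tag{5}$$
The largest eigenvalue of $\mathbf W$ is 1. Along a subsequence, therefore, $w$ converges to a nonzero nonnegative polynomial $w_\infty$, and
$$Z\mathbf H^{1/2}\mathbf V\mathbf H^{1/2}\to\mathbf V_\infty=\int\boldsymbol\xi\boldsymbol\xi^Te^{-\|\boldsymbol\xi\|^2}w_\infty\,d\boldsymbol\xi\succ\mathbf 0 .$$

For a density $f$ let $F(\boldsymbol\xi)=n^{1/2}\tilde f(\mathbf H^{-1/2}\boldsymbol\xi)$, and let $J(\mathbf M)=nZ\,\mathrm{MISE}_f(\mathbf H^{1/2}\mathbf M\mathbf H^{1/2})$. Then
$$J(\mathbf M)=\int(1-e^{-\boldsymbol\xi^T\mathbf M\boldsymbol\xi/2})^2|F|^2w\,d\boldsymbol\xi+\int e^{-\boldsymbol\xi^T\mathbf M\boldsymbol\xi}\,(1-|F|^2/n)\,w\,d\boldsymbol\xi, \tag{6}$$
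and both terms are nonnegative. We must choose $f$ so that $\mathbf I$ is the unique minimizer of $J$.

The *angular part* of a measure on $\mathbb R^d$ will mean its image under $\boldsymbol\xi\mapsto\boldsymbol\theta=\boldsymbol\xi/\|\boldsymbol\xi\|$. If $\pi$ is the angular part of $\|\boldsymbol\xi\|^4|F|^2w\,d\boldsymbol\xi$, then
$$nZ\mathbf H^{1/2}\mathbf B_f\mathbf H^{1/2}=\tfrac12\int\boldsymbol\theta\boldsymbol\theta^Td\pi.$$

*Step 2: the base density.* Choose $f_0\in\mathcal C$ with $n\mathbf B_{f_0}\preceq(1-\eta/2)\mathbf V$. Fix $\varepsilon>0$ with
$$(1-\varepsilon)^{-(m+4)}(1-\eta/2)\le1-\eta/4.$$
Shrink $f_0$ by the factor $1-\varepsilon$ and convolve the result with a fixed density $\kappa$. For $\mathcal E(\boldsymbol\Sigma)$, let $\kappa$ be smooth and supported in $\varepsilon E$. For $\mathcal V(\boldsymbol\Sigma)$, let $\kappa$ be centred normal with covariance $\{1-(1-\varepsilon)^2\}\boldsymbol\Sigma$. The resulting density $b$ is smooth and lies in $\mathcal C$. It satisfies $\chi_b\le\chi_\kappa$ and $n\mathbf B_b\preceq(1-\eta/4)\mathbf V$.

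Let $F_0$ be the function $F$ belonging to $b$. Since $q\le\lambda_1\|\boldsymbol\omega\|^2$, (5) gives
$$\int\|\boldsymbol\xi\|^4|F_0|^2w\,d\boldsymbol\xi\le C,\qquad \int\|\boldsymbol\xi\|^6|F_0|^2w\,d\boldsymbol\xi\le C\lambda_1 . \tag{7}$$
Along a further subsequence, the angular part of $\|\boldsymbol\xi\|^4|F_0|^2w\,d\boldsymbol\xi$ converges weakly to a measure $\pi_0$. The deficit
$$\mathbf U=\mathbf V_\infty-\tfrac12\int\boldsymbol\theta\boldsymbol\theta^Td\pi_0$$
satisfies $\mathbf U\succeq\frac\eta4\mathbf V_\infty\succ\mathbf 0$.

*Step 3: the narrow components.* For a smooth compactly supported density $g$, put
$$\mathbf T_g=\tfrac12\int\boldsymbol\xi\boldsymbol\xi^T\|\boldsymbol\xi\|^2\chi_g\,w_\infty\,d\boldsymbol\xi.$$
Compress a fixed $g$ more and more in the direction of a unit vector $\boldsymbol u$ with $w_\infty(\boldsymbol u)>0$. By dominated convergence, $\mathbf T_g/\operatorname{tr}\mathbf T_g\to\boldsymbol u\boldsymbol u^T$. Such vectors $\boldsymbol u$ are dense in the sphere.

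Being positive definite, $\mathbf U$ is interior to a cone generated by finitely many matrices $\boldsymbol u\boldsymbol u^T$. It stays interior when the generators are slightly perturbed. So there are smooth compactly supported densities $g_1,\dots,g_\ell$ such that the matrices $\mathbf T_{g_i}$ span the symmetric matrices, and
$$\mathbf U=\sum_i\tau_i^0\,\mathbf T_{g_i}\qquad\text{with all }\tau_i^0>0 .$$
Translation does not change $\mathbf T_g$, so we take the $g_i$ to have disjoint supports.

For $\boldsymbol\tau$ near $\boldsymbol\tau^0$, let $\pi'_{\boldsymbol\tau}$ be the angular part of $\|\boldsymbol\xi\|^4|\sum_i\tau_i^{1/2}\tilde g_i|^2w_\infty\,d\boldsymbol\xi$. Polynomial Fourier multipliers are differential operators, so the disjoint supports make all cross terms vanish in
$$\tfrac12\int\boldsymbol\theta\boldsymbol\theta^Td\pi'_{\boldsymbol\tau}=\sum_i\tau_i\mathbf T_{g_i}. \tag{8}$$

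*Step 4: the density and the limit of $J$.* Put
$$L=\min(\log n,\lambda_1^{-1/4}),\qquad p_i=(\tau_iL^{m+4}/n)^{1/2},\qquad p=\sum_ip_i .$$
Then $L\to\infty$ and $p\to0$. Let $g_i^*$ be the density of $L\mathbf H^{1/2}\mathbf Y$, where $\mathbf Y$ has density $g_i$, and define
$$f_{\boldsymbol\tau}=(1-p)b+\sum_ip_ig_i^* .$$
The supports of the $g_i^*$ shrink to the origin, because $L\lambda_1^{1/2}\to0$.

If $\mathcal C=\mathcal E(\boldsymbol\Sigma)$, it follows that $f_{\boldsymbol\tau}\in\mathcal C$ eventually. If $\mathcal C=\mathcal V(\boldsymbol\Sigma)$, we change the mean and covariance of the normal density $\kappa$ by $o(1)$, continuously in $\boldsymbol\tau$, so that $f_{\boldsymbol\tau}$ has mean zero and covariance exactly $\boldsymbol\Sigma$. By (5), this changes $F_0$ by $o(1)$ in $L^2(\|\boldsymbol\xi\|^4w\,d\boldsymbol\xi)$.

In that space, the function $F$ belonging to $f_{\boldsymbol\tau}$ therefore satisfies
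$$F=F_0+F_1+o(1),\qquad F_1(\boldsymbol\xi)=L^{(m+4)/2}\sum_i\tau_i^{1/2}\tilde g_i(L\boldsymbol\xi).$$
By homogeneity, the measure $\|\boldsymbol\xi\|^4|F_1|^2w\,d\boldsymbol\xi$ has bounded mass and concentrates at the origin, and its angular part tends to $\pi'_{\boldsymbol\tau}$.

To control the cross term, split the space at $\|\boldsymbol\xi\|=\rho=\lambda_1^{3/8}$. By (7), the squared norm of $F_0$ outside this ball is $O(\lambda_1^{1/4})$. The norm of $F_1$ inside it tends to zero, because $L\rho\to0$. By the Cauchy–Schwarz inequality,
$$\int\|\boldsymbol\xi\|^4|F_0F_1|\,w\,d\boldsymbol\xi\to0.$$
Hence $\|\boldsymbol\xi\|^4|F|^2w\,d\boldsymbol\xi$ concentrates at the origin, and its angular part tends to $\pi_{\boldsymbol\tau}=\pi_0+\pi'_{\boldsymbol\tau}$. Moreover,
$$n^{-1}\int|F|^2w\,d\boldsymbol\xi\le C(Z+p^2L^{-m})\to0 . \tag{9}$$

For $\mathbf M$ in a compact set of positive definite matrices, the function $\|\boldsymbol\xi\|^{-4}(1-e^{-\boldsymbol\xi^T\mathbf M\boldsymbol\xi/2})^2$ and its first two derivatives in $\mathbf M$ are bounded. As $\boldsymbol\xi\to\mathbf 0$ they approach those of $\frac14(\boldsymbol\theta^T\mathbf M\boldsymbol\theta)^2$. So (6) and (9) show that $J$ and its first two derivatives converge to those of
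$$J_{\boldsymbol\tau}(\mathbf M)=\tfrac14\int(\boldsymbol\theta^T\mathbf M\boldsymbol\theta)^2d\pi_{\boldsymbol\tau}+\int e^{-\boldsymbol\xi^T\mathbf M\boldsymbol\xi}w_\infty\,d\boldsymbol\xi .$$
The convergence is uniform for $\mathbf M$ in such compact sets and $\boldsymbol\tau$ near $\boldsymbol\tau^0$. The Hessian of $J_{\boldsymbol\tau}$ is positive definite, because the first term is convex and the second has a positive definite Hessian.

*Step 5: exact stationarity.* By (8),
$$\nabla J_{\boldsymbol\tau}(\mathbf I)=\sum_i(\tau_i-\tau_i^0)\mathbf T_{g_i}.$$
The $\mathbf T_{g_i}$ span, so there is an affine map $\mathbf S\mapsto\boldsymbol\tau(\mathbf S)$ on symmetric matrices with $\boldsymbol\tau(\mathbf 0)=\boldsymbol\tau^0$ and $\nabla J_{\boldsymbol\tau(\mathbf S)}(\mathbf I)=\mathbf S$. Restrict $\mathbf S$ to a closed ball about $\mathbf 0$ so small that $\mathbf V_\infty+\mathbf S\succeq\frac12\mathbf V_\infty$ and all $\tau_i(\mathbf S)>0$.

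On this ball the map $\mathbf S\mapsto\nabla J(\mathbf I)$ is continuous and converges uniformly to the identity. By Brouwer's theorem it eventually has a zero. We fix the corresponding $\boldsymbol\tau$.

*Step 6: global optimality.* The value $J(\mathbf I)$ is bounded. Fix $t>1$. If $\mathbf M$ has an eigenvalue of at least $t$, with unit eigenvector $\boldsymbol u$, then $\mathbf M\succeq t\boldsymbol u\boldsymbol u^T$. The first term of (6) gives, uniformly in such $\mathbf M$,
$$J(\mathbf M)\ge\tfrac14t^2\int(\boldsymbol u^T\boldsymbol\theta)^4d\pi_{\boldsymbol\tau}-o(1)\ge ct^2-o(1). \tag{10}$$
The second inequality holds because $\pi_{\boldsymbol\tau}$ has bounded mass and $\int\boldsymbol\theta\boldsymbol\theta^Td\pi_{\boldsymbol\tau}\succeq\mathbf V_\infty$. If instead $\mathbf M\preceq t\mathbf I$, the second term of (6) and (9) give
$$J(\mathbf M)\ge ct^{-r}|\mathbf M|^{-1/2}-o(1). \tag{11}$$

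So, for suitable fixed $0<s<1<t$, eventually $J>J(\mathbf I)$ outside the compact convex set $\{s\mathbf I\preceq\mathbf M\preceq t\mathbf I\}$. On that set $J$ is eventually strictly convex, and $\mathbf I$ is a stationary point. Hence $\mathbf I$ is the unique global minimizer. □

### A.2 Proof of the results in Section 3

#### A.2.1 Proof of Theorem 3

Let $k=r+2$. For a nonnegative homogeneous polynomial $P$ of degree $2k$, put
$$Q_P(f)=(2\pi)^{-d}\int P\chi_f\,d\boldsymbol\omega.$$
Then $2\boldsymbol v^T\mathbf B_f\boldsymbol v$ has this form. A linear change of variables reduces all comparisons between densities to the case $\boldsymbol\Sigma=\mathbf I$, with
$$P(\boldsymbol\omega)=(\boldsymbol\omega^T\mathbf A\boldsymbol\omega)^r(\boldsymbol v^T\boldsymbol\omega)^2\,\boldsymbol\omega^T\mathbf H\boldsymbol\omega \tag{12}$$
for some $\mathbf A\succ\mathbf 0$ and transformed $\boldsymbol v$ and $\mathbf H$. In polar coordinates, $Q_P(f)$ is a fixed multiple of $\mathbb E\{P(\boldsymbol\theta)R_f(\boldsymbol\theta)\}$, where
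$$R_f(\boldsymbol\theta)=\int_0^\infty\rho^{m+3}\chi_f(\rho\boldsymbol\theta)\,d\rho .$$
For $\phi=\phi_{\mathbf I}$ we have $R_\phi=\frac12\Gamma(m/2+2)$. If $f$ is spherically symmetric, then $Q_P(f)/Q_P(\phi)=R_f/R_\phi$ for every $P$.

We compute this ratio for two beta densities, using $P=\|\boldsymbol\omega\|^{2k}$. For this choice $Q_P(\phi)=(4\pi)^{-d/2}\Gamma(k+d/2)/\Gamma(d/2)$. Let
$$b_s=\frac{(1-\|\boldsymbol x\|^2)_+^s}{N_s},\qquad N_s=\frac{\pi^{d/2}s!}{\Gamma(s+1+d/2)} .$$
This density has covariance $\mathbf I/(d+2s+2)$. Put $a_k=\Delta^k\|\boldsymbol x\|^{2k}=4^kk!\,\Gamma(k+d/2)/\Gamma(d/2)$. Inside the unit ball,
$$(-\Delta)^kb_k=\frac{a_k}{N_k},\qquad(-\Delta)^kb_{k+1}=\frac{(k+1)a_k}{N_{k+1}}\Big(1-\frac{d+2k}{d}\|\boldsymbol x\|^2\Big).$$
Integrating by parts gives
$$Q_P(b_k)=\frac{a_k}{N_k},\qquad Q_P(b_{k+1})=\frac{4(k+1)a_k}{(m+8)N_{k+1}}.$$
Hence the ratio equals $2^{m+4}\Gamma(m/2+3)$ for $b_k$. It equals $\beta_m$ for $b_{k+1}$ rescaled to have identity covariance. This proves the upper bounds in (a), (b) and (c).

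For the lower bounds in (a) and (b) we complete the square, as Terrell does for one roughness functional:
$$Q_P(f)\ge Q_P(g)+2\big\langle(-1)^kP(\partial)g,\;f-g\big\rangle . \tag{13}$$

*(a)* Take $g=b_k$. Inside the ball it is a polynomial of degree $2k$, so $P(\partial)g$ is constant there. If $f\in\mathcal E(\mathbf I)$ has finite $\mathbf B_f$, then $f-g$ lies in the Sobolev space $H_0^k$ of the ball and has integral zero. The last term of (13) therefore vanishes. Thus $\mathbf B_f\succeq\mathbf B_{b_k}$ for every $\mathbf H$.

*(b)* For $r=0$ both indices are affine invariant. Let $\boldsymbol v$ be a unit eigenvector of $\mathbf H$ for $\lambda_1$. By Section A.2.2, this vector attains $\Psi_{\mathbf I}(\mathbf H)$, so it suffices to treat $P=(\boldsymbol v^T\boldsymbol\omega)^2q$. This polynomial is subharmonic:
$$\Delta P=2q+(8\lambda_1+2\operatorname{tr}\mathbf H)(\boldsymbol v^T\boldsymbol\omega)^2\ge0 .$$
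By scaling, we may compare $g=b_3$ with any $f$ having the same mean and covariance. Inside the ball,
$$P(\partial)(1-\|\boldsymbol x\|^2)^3=p(\boldsymbol x):=3\Delta^2P\cdot(1-\|\boldsymbol x\|^2)-24\,\Delta P(\boldsymbol x).$$
This identity is checked directly for $P=(\boldsymbol u^T\boldsymbol\omega)^4$, and such powers span the quartic forms. Because $\Delta P\ge0$, the constant $\Delta^2P$ is also nonnegative, and so $p\le0$ outside the ball.

The third normal derivative of $(1-\|\boldsymbol x\|^2)_+^3$ jumps at the sphere. This adds the nonnegative surface measure $48P\,dS$ to the distribution $P(\partial)(1-\|\boldsymbol x\|^2)^3_+$. Since $f\ge0$, and $g$ vanishes on and outside the sphere,
$$N_3\big\langle P(\partial)g,f-g\big\rangle=\int_{\|\boldsymbol x\|<1}p\,(f-g)+48\int_{\|\boldsymbol x\|=1}Pf\,dS\ \ge\int_{\mathbb R^d}p\,(f-g)=0 .$$
The last equality holds because $p$ is quadratic. By (13), $Q_P(f)\ge Q_P(g)$.

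*(c)* For $f\in\mathcal V(\mathbf I)$ we have $|\tilde f(\rho\boldsymbol\theta)|\ge1-\rho^2/2$. Hence
$$R_f(\boldsymbol\theta)\ge\int_0^{\sqrt2}\rho^{m+3}(1-\rho^2/2)^2\,d\rho=\alpha_mR_\phi .$$
This proves the first lower bound, and also the second for $d\le3$.

Now let $d\ge4$, with constants depending only on $r$. Let $\boldsymbol a$ and $\boldsymbol h$ be leading eigenvectors of $\mathbf A$ and $\mathbf H$ in (12), with squared lengths equal to the largest eigenvalues. Put $\Lambda=\|\boldsymbol a\|^{2r}\|\boldsymbol v\|^2\|\boldsymbol h\|^2$. Then
$$P\ge P_0=(\boldsymbol a^T\boldsymbol\omega)^{2r}(\boldsymbol v^T\boldsymbol\omega)^2(\boldsymbol h^T\boldsymbol\omega)^2,\qquad Q_P(\phi)\le C\Lambda d^k(4\pi)^{-d/2}.$$

Write $\mathbf X=(\mathbf S,\mathbf Y)$, where $\mathbf S$ is the component in a three-dimensional subspace containing $\boldsymbol a$, $\boldsymbol v$ and $\boldsymbol h$. Let $f_Y$ be the density of $\mathbf Y$. Since $P_0$ involves only derivatives within that subspace,
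$$Q_{P_0}(f)=\int f_Y(\boldsymbol y)^2\,Q_{P_0}\{f(\cdot\mid\boldsymbol y)\}\,d\boldsymbol y .$$
By Markov's inequality, the set
$$G=\{\boldsymbol y:\|\boldsymbol y\|^2\le d,\ \mathbb E(\|\mathbf S\|^2\mid\boldsymbol y)\le3d\}$$
has probability at least $2/d$. Its volume is at most $C(2\pi e)^{d/2}$.

For $\boldsymbol y\in G$, the conditional characteristic function has modulus at least $1-\frac32d\|\boldsymbol\omega\|^2$. Also, the integral of $P_0/\Lambda$ over the unit sphere of $\mathbb R^3$ is bounded below, by compactness. Therefore $Q_{P_0}\{f(\cdot\mid\boldsymbol y)\}\ge c\Lambda d^{-k-3/2}$.

The Cauchy–Schwarz inequality gives $\int_Gf_Y^2\ge cd^{-2}(2\pi e)^{-d/2}$. Altogether,
$$Q_P(f)/Q_P(\phi)\ge c\,d^{-2k-7/2}(2/e)^{d/2}.$$
By Stirling's formula $\beta_m\asymp d^{1/2}(2/e)^{d/2}$, which finishes the proof. □

#### A.2.2 Proof of (3), (4) and Corollary 1

For $\boldsymbol\Sigma=\mathbf I$, both $\mathbf B_\phi$ and $\mathbf V$ are diagonal in an eigenbasis of $\mathbf H$. The ratio of their $j$th diagonal entries is
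$$\frac{|\mathbf H|^{1/2}\lambda_j\,\mathbb E\{z_j^2\|\boldsymbol z\|^{2r}\sum_i\lambda_iz_i^2\}}{4\,\mathbb E\{z_j^2(\sum_iz_i^2/\lambda_i)^r\}} .$$
The expectation in the numerator equals $(\operatorname{tr}\mathbf H+2\lambda_j)\mathbb E\|\boldsymbol z\|^{2r+4}/\{d(d+2)\}$. Exchanging $z_1$ and $z_j$ shows that the denominator is smallest at $j=1$. So the maximum is attained at $j=1$, which gives (3).

For general $\boldsymbol\Sigma$, let $\boldsymbol u$ be a leading unit eigenvector of $\mathbf H$. From $\lambda_1(\boldsymbol u^T\boldsymbol\omega)^2\le q\le\lambda_1\|\boldsymbol\omega\|^2$ we get $\mathbf B_{\phi_{\boldsymbol\Sigma}}\asymp\lambda_1\mathbf I$. The substitution $\boldsymbol\xi=\mathbf H^{1/2}\boldsymbol\omega$ gives $\mathbf V\asymp|\mathbf H|^{-1/2}\lambda_d^{-r}\mathbf H^{-1}$. Together with Theorem 3, these prove (4).

The first claim of Corollary 1 follows from Theorem 1, Theorem 3(b), (3) and affine invariance. For $d=1$ it reads
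$$\frac{h^2}{\sigma^2+\frac34h^2}\le\Big(\frac4{3\beta_1}\Big)^{2/5}n^{-2/5},$$
where the constant is $1.3085$ to four decimal places. Solving for $h^2$ gives the second claim. □

### A.3 Proof of the results in Section 4

#### A.3.1 Proof of Corollary 2

By Theorem 2 and (4), there are constants $c,C>0$ with the following property for $n\ge n_0$. Every member of $\mathcal H_n$ satisfies $n|\mathbf H|^{1/2}\lambda_1^2\lambda_d^r\le C$. Every matrix with $\lambda_1\le\delta$ and $n|\mathbf H|^{1/2}\lambda_1^2\lambda_d^r\le c$ belongs to $\mathcal H_n$.

*(a)* The first assertion follows from $|\mathbf H|^{1/2}\lambda_1^2\lambda_d^r\ge\lambda_d^{(m+4)/2}$, which is an equality for scalar matrices. For the second, take $\lambda_1=\dots=\lambda_{d-1}=\delta$ and $\lambda_d$ small enough.

*(b)* Since $|\mathbf H|\le\lambda_1^{d-1}\lambda_d$,
$$|\mathbf H|^{1/2}\lambda_1^2\lambda_d^r\ge|\mathbf H|^{(m+4)/(2d)}\,(\lambda_1/\lambda_d)^{\{2-r(d-1)\}/d},$$
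with equality when $\lambda_1=\dots=\lambda_{d-1}$. If $r(d-1)\le2$, this gives $|\mathbf H|\le C'n^{-2d/(m+4)}$ on $\mathcal H_n$. Otherwise, take the equality case with $\lambda_1/\lambda_d=\log n$ and with the left side equal to $c/n$. Then $\lambda_1\to0$ and $|\mathbf H|/|\mathbf H_{\rm NS}|\to\infty$.

*(c)* Take $\lambda_1=n^{-2/(m+4)}\log n$, and take the other eigenvalues so small that $n\Phi_{\mathcal C}(\mathbf H)\le1/2$. Every subsequence has a further subsequence along which the construction of Section A.1.3 applies.

If $\mathbf H'$ is bounded by a fixed multiple of $\mathbf H_{\rm NS}$, then $\mathbf M=\mathbf H^{-1/2}\mathbf H'\mathbf H^{-1/2}$ has an eigenvalue of order at most $1/\log n$. By (10) and (11), with $t$ arbitrarily large, $J(\mathbf M)\to\infty$ uniformly over such $\mathbf H'$. Meanwhile $J(\mathbf I)$ stays bounded. □

#### A.3.2 Proof of Theorem 4

Let $R_*$ be the infimum of $R_f$ over spherically symmetric $f\in\mathcal V(\mathbf I)$. Averaging any $f\in\mathcal V(\mathbf I)$ over rotations gives such a density. By Minkowski's inequality,
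$$\mathbb E\,R_f(\boldsymbol\theta)^{1/2}\ge R_*^{1/2}.$$
Write $q_{\boldsymbol\theta}=\boldsymbol\theta^T\mathbf H\boldsymbol\theta$ and $h=h(\mathbf H)$. Polar coordinates and the Cauchy–Schwarz inequality give
$$\lambda_{\max}(\mathbf V^{-1}\mathbf B_f)\ge\frac{\operatorname{tr}(\mathbf H\mathbf B_f)}{\operatorname{tr}(\mathbf H\mathbf V)}=\frac{h^m\,\mathbb E\{q_{\boldsymbol\theta}^2R_f(\boldsymbol\theta)\}}{\Gamma(m/2+1)}\ge\frac{h^mR_*}{\Gamma(m/2+1)\,\mathbb E\,q_{\boldsymbol\theta}^{-2}} .$$

For scalar $\mathbf H$, spherically symmetric densities approach this bound. Hence
$$\Phi_{\mathcal C}(h^2\mathbf I)=\frac{h^{m+4}R_*}{\Gamma(m/2+1)},\qquad \frac{h_{\rm MS}}{h_{\rm NS}}=\Big(\frac{R_\phi}{R_*}\Big)^{1/(m+4)}.$$
If $m\ge4$, Jensen's inequality gives $\mathbb E\,q_{\boldsymbol\theta}^{-2}\le h^{-4}$, which proves the first claim. If $m<4$, there are two cases. For $d=1$ there is nothing to prove. For $r=0$ we have $h^{2d}=|\mathbf H|$, and the claim follows from Theorem 3(b), (3) and the arithmetic–geometric mean inequality.

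The limit as $d\to\infty$ follows from Theorem 3(c) and $\beta_m\asymp d^{1/2}(2/e)^{d/2}$.

For $r\to\infty$ we use a theorem of Bohman (1960), extended to all $d$ by Ehm, Gneiting and Richards (2004). It states that a spherically symmetric law whose characteristic function vanishes for $\|\boldsymbol\omega\|\ge\rho$ has $\mathbb E\|\mathbf X\|^2\ge4j_d^2/\rho^2$, and that equality is attained. Put $\rho_*=2j_d/\sqrt d$. The extremal law for $\rho_*$ belongs to $\mathcal V(\mathbf I)$, so $R_*\le\rho_*^{m+4}$.

Conversely, suppose that $R_{f_r}\le\rho^{m+4}$ for some $\rho<\rho_*$ and spherically symmetric $f_r\in\mathcal V(\mathbf I)$, along a sequence $r\to\infty$. For every $\rho'>\rho$, the radial integral of $\chi_{f_r}$ over $(\rho',\infty)$ then tends to zero. The laws are tight. Any weak limit has $\mathbb E\|\mathbf X\|^2\le d$ and a characteristic function that vanishes beyond $\rho$. This contradicts the theorem just quoted.

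Hence $R_*^{1/(m+4)}\to\rho_*$. Finally, Stirling's formula gives $R_\phi^{1/(m+4)}\sim\sqrt{r/e}$. □
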